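# Lifted Message Passing with Additive Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference merges indistinguishable variables of a Markov random field (MRF). A factor of the resulting model may contain the same variable several times, which ordinary message passing solvers do not accept. Mladenov, Globerson and Kersting showed that a lifted pairwise MAP-LP can nevertheless be solved on an ordinary MRF of at most twice the lifted size. We replace this factor of two by an additive constant. For Ising models, three extra variables and three extra edges suffice. For MAP-LPs with arbitrary arities and label sets, two extra variables and one extra factor suffice, at the cost of one more argument per factor. An additive bound also holds for marginal inference with convex counting numbers. Lower bounds complement these results. With bounded label sets, MAP-LPs admit additive overhead at unchanged arity only in the binary pairwise case. On simple pairwise graphs with three or more labels, doubling the number of variables is unavoidable.

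## 1 INTRODUCTION

Relational models give rise to large factor graphs assembled from a few repeated tables. Convex relaxations of inference in such graphs have optimal solutions that are constant on classes of indistinguishable variables. It therefore suffices to optimize over a quotient with one *supervariable* or *superfactor* per class [3, 8]. However, a factor joining two members of one class becomes a loop in the quotient, and solvers such as MPLP [6] are written for models without loops.

Mladenov, Globerson and Kersting [10] removed this obstacle for the linear programming relaxation of pairwise MAP inference (MAP-LP). From a quotient with $p$ supervariables and $q$ superfactors, they build an ordinary MRF with at most $2p$ variables and $2q$ factors. They also show that it is smallest among ordinary MRFs having the same quotient. At arity $r$, having the same quotient can require $rp$ variables, since a superfactor may contain one supervariable $r$ times.

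Mladenov and Kersting [11] carried reparametrization over to concave free energies. Other work has developed dedicated lifted solvers [4, 5], related LP relaxations of any arity to color refinement [1], and enlarged the class of detectable symmetries [14]. To our knowledge, none of it gives an ordinary model whose size is within an additive constant of the lifted size.

Our starting point is that a solver needs the objective of the quotient, but not its graph. We reproduce this objective exactly with a few auxiliary variables that all loops share. Our contributions are as follows. **(1)** We reduce the overhead to an additive constant. With at most $d$ labels and arity at most $r$, the bounds are:

| Setting | Variables | Factors | Resulting model |
|---|---|---|---|
| Ising MAP-LP [10] | $2p$ | $2q$ | Ising |
| Ising MAP-LP, Thm. 4 | $p+3$ | $q+3$ | Ising |
| Any MAP-LP, Thm. 7 | $p+2$ | $q+1$ | arity at most $r+1$ |
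| MAP-LP or marginals, Thm. 5 | $p+2(r-1)(d-1)$ | $q+1$ | sparse tables, binary auxiliaries |

The auxiliary label sets depend only on $d$ and $r$. **(2)** We prove lower bounds (Thm. 10). The Ising bound is optimal up to an additive constant. In every other case, both the second extra variable and the extra argument in Thm. 7 are needed for models of this kind.

Two of our tools have precedents. Průša and Werner [13] encode arbitrary LPs in local polytopes by storing numbers in fractional beliefs, with overhead linear in the size of the LP. Ber et al. [2], extending a theorem of Kwapień, use the Steinitz lemma to write a bounded mean-zero random vector as a difference of two identically distributed ones. We need a finite version in which one distribution serves all such vectors at once.

Section 2 recalls local relaxations and lifting. Section 3 gives the constructions, followed by the lower bounds. Section 4 works through two examples.

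## 2 BACKGROUND

**Local Relaxations.** A *model* consists of variables $v$ with finite label sets $X_v$ and unary tables $\theta_v$, and factors $f$ with scopes $(v_{f1},\dots,v_{fk})$ and tables $\theta_f$. Unary tables are not counted as factors. The model is *ordinary* if no scope repeats a variable. Two factors on the same set of variables are *parallel*. Input tables are finite. Constructed factor tables may take the value $-\infty$, which represents a zero potential.

To cover marginal inference we allow *convex counting numbers* [9], that is, $c_v\ge0$, $c_{fj}\ge0$ and $c_f\ge\sum_jc_{fj}$. Write $H$ for entropy and $\pi_j$ for the $j$-th marginal of a distribution $\pi$ on label tuples. For node beliefs $\tau=(\tau_v)$, define

$$G_f(\nu_1,\dots,\nu_k)=\max_{\pi:\ \pi_j=\nu_j\ \forall j}\Big[\mathbb E_\pi\theta_f+c_fH(\pi)-\sum_jc_{fj}H(\pi_j)\Big],\tag{1}$$

$$F(\tau)=\sum_v\big[\mathbb E_{\tau_v}\theta_v+c_vH(\tau_v)\big]+\sum_fG_f(\tau_{v_{f1}},\dots,\tau_{v_{fk}}).\tag{2}$$

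We abbreviate the last summand to $G_f(\tau)$. Entropy and conditional entropy are concave, so $G_f$ and $F$ are concave. Maximizing $F$ is variational inference over the local polytope, where factors must agree on single variables. A *MAP model* has all counting numbers equal to zero, and then $\max F$ is its MAP-LP.

**Equitable Partitions and Quotients.** Partition the variables of an ordinary model $I$ into classes $P$ and its factors into classes $Q$. Members of a class must have the same label sets, tables and counting numbers. The $j$-th arguments of the factors in $Q$ must all lie in one class $P_{Qj}$.

Let $\Gamma_Q$ be the group of permutations of argument positions that preserve the table, the counting numbers and the classes $P_{Qj}$. The partition is *equitable* if, for every $Q$ and $j$, all variables of $P_{Qj}$ occur equally often in factors of $Q$ at positions in the $\Gamma_Q$-orbit of $j$. For Ising models this is the notion used in [10].

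The *quotient* $K$ is the model with a variable for each $P$ and a factor with scope $(P_{Qj})_j$ for each $Q$. Its tables and counting numbers are those of $I$ multiplied by the class sizes. Let $A$ be the averaging map, $(A\tau)_P=|P|^{-1}\sum_{v\in P}\tau_v$. The following is the standard lifting argument [3, 8, 11].

**Lemma 1.** *For every $\mu$ we have $F_K(\mu)=\max\{F_I(\tau):A\tau=\mu\}$. The maximum is attained by setting $\tau_v=\mu_P$ for $v\in P$.*

*Proof.* This choice of $\tau$ has value $F_K(\mu)$. Now take any $\tau$ with $A\tau=\mu$. All $f\in Q$ have the same concave, $\Gamma_Q$-invariant function $G_f$. Average the argument lists $(\tau_{v_{f\gamma(j)}})_j$ over $f\in Q$ and $\gamma\in\Gamma_Q$. By equitability the result is $(\mu_{P_{Qj}})_j$, so Jensen's inequality gives $\sum_{f\in Q}G_f(\tau)\le G_Q(\mu)$. The unary terms are bounded in the same way. □

Every model $K$ of arity at most $r$ is a quotient. To see this, take $N\ge r$, variables $(P,t)$ for $t\in\mathbb Z_N$, and factors $(Q,t)$ with scope $((P_{Qj},t+j))_j$, and divide all tables and counting numbers by $N$.

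From now on, $K$ has $p$ supervariables, $q$ superfactors, arity at most $r$ and labels in $\{0,\dots,d-1\}$, where $d,r\ge2$.

## 3 REPARAMETRIZATION WITH SHARED VARIABLES

We first specify what an ordinary model must do in order to stand in for $K$. We then construct such models and bound their size from below.

**Realizations of a Lifted Model.** We keep the conclusion of Lemma 1 and drop the requirement on the graph.

**Definition 2 (Realization).** *An ordinary model $J$ realizes $K$ if it has disjoint nonempty blocks $B_P$ of variables with label set $X_P$ such that*

$$F_K(\mu)=\max\{F_J(\tau):A\tau=\mu\}\quad\text{for all }\mu,\tag{3}$$

*where $(A\tau)_P$ is the average of $\tau_v$ over $B_P$. Variables outside the blocks are called auxiliary.*

By Lemma 1, any ordinary model with quotient $K$ realizes $K$. This includes the models constructed in [10]. Every realization transfers solutions in the same way as those models.

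**Proposition 3.** *Let $J$ realize the quotient $K$ of $I$. Then $\max F_J=\max F_I$. If $\tau$ is $\varepsilon$-optimal for $J$, where $\varepsilon\ge0$, then assigning $(A\tau)_P$ to every $v\in P$ is $\varepsilon$-optimal for $I$. Every maximizer of $F_K$ equals $A\tau$ for some maximizer $\tau$ of $F_J$.*

*Proof.* Both maxima equal $\max F_K$, by Eq. 3 and Lemma 1. The assigned beliefs have value $F_K(A\tau)\ge F_J(\tau)$. For the last claim, apply Eq. 3 at a maximizer of $F_K$. □

Factor beliefs are then obtained from Eq. 1, separately for each superfactor. In all our constructions the blocks are singletons, and we identify $P$ with its one representative. It thus suffices to show that $F_J\le F_K(\mu)$ for all auxiliary beliefs, with equality for some choice of them.

**Ising Models.** Let $K$ be a binary pairwise MAP model, and identify a belief with the probability of label 1. After moving linear terms into the unary tables, each factor table has the form $wxy$. Eq. 1 becomes

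$$G(\alpha,\beta)=\begin{cases}w\min(\alpha,\beta)&w\ge0,\\ w(\alpha+\beta-1)_+&w<0.\end{cases}\tag{4}$$

A loop with $w\ge0$ is therefore linear in $\mu_P$. A loop with $w<0$ contributes $w(2\mu_P-1)_+$, which is also the contribution of an edge of weight $2w$ to a variable with belief $1/2$. A frustrated triangle is the classical source of this belief [12], and one triangle can serve every loop.

> **Algorithm 1: Realizing a lifted Ising model**
>
> **Step (A).** Delete each loop of weight $w\ge0$ at $P$, and add $wx_P$ to the unary table of $P$.
>
> **Step (B).** Add binary variables $z_1,z_2,z_3$. If $P$ still has loops, of total weight $-\lambda_P$, replace them by the single edge $-2\lambda_Px_Pz_1$.
>
> **Step (C).** Let $\Lambda=\sum_P\lambda_P$. For $1\le i<j\le3$, add an edge with table $-\Lambda\,[z_i=z_j]$.

**Theorem 4 (Soundness, Ising models).** *Alg. 1 runs in linear time and returns an Ising model that realizes $K$, with $p+3$ variables and at most $q+3$ edges. It creates no parallel edges.*

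*Proof.* Let $\zeta_i$ be the belief of $z_i$. The least possible probability of $z_i=z_j$ is $|\zeta_i+\zeta_j-1|$. Since

$$2\zeta_1-1=(\zeta_1+\zeta_2-1)+(\zeta_1+\zeta_3-1)-(\zeta_2+\zeta_3-1),$$

the triangle contributes at most $-\Lambda|2\zeta_1-1|$. By Eq. 4, the new edge at $P$ contributes

$$-\lambda_P\big((2\mu_P-1)+(2\zeta_1-1)\big)_+\le-\lambda_P(2\mu_P-1)_++\lambda_P|2\zeta_1-1|.$$

Summing gives $F_J(\mu,\zeta)\le F_K(\mu)$. Equality holds at $\zeta=(\frac12,\frac12,\frac12)$. □

**General Factors and Marginal Inference.** Call a superfactor $Q$ with scope $(P_1,\dots,P_k)$ *repeating* if some supervariable occurs in it more than once. Let $\rho(j)$ be the first position at which $P_j$ occurs. For a label tuple $a$, let $x(a)=(a_j)_{j=\rho(j)}$. This assigns one label to each distinct supervariable of $Q$.

Put $m=(r-1)(d-1)$ and define the *discrepancy* $\delta(a)\in\{-1,0,1\}^m$ by

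$$\delta(a)_{j,b}=[a_j=b]-[a_{\rho(j)}=b],\qquad 2\le j\le r,\quad 1\le b\le d-1,$$

with entries zero for $j>k$. The pair $(x(a),\delta(a))$ determines $a$. A distribution $\pi$ satisfies $\pi_j=\pi_{\rho(j)}$ for all $j$ if and only if $\mathbb E_\pi\delta=0$. The difference of two marginals at label 0 is minus the sum of their other differences, so we also have

$$\tfrac12\sum_j\|\pi_j-\pi_{\rho(j)}\|_1\le\|\mathbb E_\pi\delta\|_1.\tag{5}$$

We enforce $\mathbb E\delta=0$ by writing $\delta=z'-z$, where $z$ and $z'$ have equal beliefs. In the local polytope each factor chooses its own coupling of $z$ and $z'$, so all factors can use the same pair.

**Theorem 5 (Soundness, free energies).** *Every $K$ with convex counting numbers has a realization with convex counting numbers, $p+2m$ variables and $q+1$ factors. The auxiliary variables are binary. Non-repeating superfactors are unchanged, each repeating one at most doubles its number of finite table entries, and the added factor has two finite entries.*

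*Proof.* Add binary variables $z_i,z_i'$ for $1\le i\le m$, with zero unary tables and zero counting numbers. Add one *link* factor on all of them, with zero counting numbers. Its value is $0$ when all $2m$ labels agree and $-\infty$ otherwise.

Let $Q$ be repeating. A tuple $a$ and a bit $\beta$ define a configuration $(x(a),z,z')$ by

$$(z_i,z_i')=\begin{cases}(0,1)&\delta(a)_i=1,\\(1,0)&\delta(a)_i=-1,\\(\beta,\beta)&\delta(a)_i=0.\end{cases}$$

Let $\eta(a)\in\{1,2\}$ be the number of distinct configurations obtained from $a$. Each configuration determines $a$, because $z'-z=\delta(a)$.

Replace $Q$ by a factor on its distinct supervariables and the auxiliaries. Its table is $\theta_Q(a)-c_Q\log\eta(a)$ on the configurations of $a$, and $-\infty$ on configurations that arise from no tuple. It keeps the counting number $c_Q$. Its argument $P$ receives the counting number $\sum_{j:P_j=P}c_{Qj}$, and its auxiliary arguments receive $0$. These counting numbers are convex, and the subtracted entropy terms in Eq. 1 are unchanged.

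Suppose $F_J$ is finite. The link forces all auxiliary beliefs to coincide. An optimal belief $\tilde\pi$ of the new factor induces a distribution $\pi$ on tuples with $\mathbb E_\pi\delta=\mathbb Ez'-\mathbb Ez=0$. Hence $\pi_j=\mu_{P_j}$ for all $j$. The chain rule gives

$$H(\tilde\pi)\le H(\pi)+\mathbb E_\pi\log\eta(a).\tag{6}$$

So the new factor contributes at most $G_Q(\mu)$, and $F_J\le F_K(\mu)$.

Conversely, give every auxiliary the belief $1/2$, so that the link contributes $0$. Draw $a$ from a maximizer for $G_Q(\mu)$, and let $\beta$ be an independent fair bit. Since $\Pr(\delta_i=1)=\Pr(\delta_i=-1)$, each $z_i$ and each $z_i'$ is a fair bit. The resulting belief is therefore feasible, and it attains equality in Eq. 6. □

Stored as lists of finite entries, these tables are computable in time polynomial in $d$, $r$ and the table sizes of $K$.

**Two Shared Variables for Every MAP-LP.** For MAP models, each of the vectors $z,z'$ can be made a single variable. Its belief must then be a single distribution that suits all factors at once.

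We use the Steinitz lemma in the form proved in [7]: finitely many vectors in the unit ball of an $m$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $m$. Put $M=m\,3^{m(m+1)}$ and $Z=\{-M,\dots,M\}^m$.

**Lemma 6.** *There is a distribution $\nu$ on $Z$ with the following property. For every mean-zero distribution $\sigma$ on $\{-1,0,1\}^m$, there is a random pair $(z,z')$ with $z\sim\nu$, $z'\sim\nu$ and $z'-z\sim\sigma$.*

*Proof.* The mean-zero distributions form a rational polytope, defined by nonnegativity and $m+1$ equations. A vertex is determined by its support, which has at most $m+1$ points. There are thus at most $3^{m(m+1)}$ vertices.

For a vertex $\sigma$, choose a list $y_1,\dots,y_n$ with empirical distribution $\sigma$. It sums to zero, so we may order it such that its partial sums $u_0=0,u_1,\dots,u_n=0$ lie in $[-m,m]^m$. For uniform $i\in\{1,\dots,n\}$, the vectors $u_{i-1}$ and $u_i$ have the same law $\nu_\sigma$, and their difference has law $\sigma$.

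Let $\nu$ be the convolution of the $\nu_\sigma$ over all vertices. It is supported on $Z$. For a vertex $\sigma$, take $(z,z')=(u_{i-1}+y,\ u_i+y)$, where $y$ is an independent draw from the convolution over the other vertices. For general $\sigma$, write it as a convex combination of vertices and mix the corresponding pairs. □

**Theorem 7 (Soundness, all MAP-LPs).** *Every MAP model $K$ is realized by a MAP model with finite tables, $p+2$ variables, $q+1$ factors and arity at most $r+1$. The two auxiliary variables have $2^{O(m^3)}$ labels. For fixed $d$ and $r$, the construction takes linear time.*

*Proof.* Add variables $z,z'$ with label set $Z$ and zero unary tables. For each repeating $Q$, let $\omega_Q=\max\theta_Q-\min\theta_Q$ and replace $Q$ by

$$\psi_Q(x,z,z')=\max_{a:\ x(a)=x}\big[\theta_Q(a)-\omega_Q\|\delta(a)-(z'-z)\|_1\big].\tag{7}$$

Since $Q$ has at most $r-1$ distinct supervariables, the new arity is at most $r+1$. Add the link factor $-\Omega\|z'-z\|_1$, where $\Omega$ is the sum of these $\omega_Q$.

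Fix $\mu$ and auxiliary beliefs, and let $\Delta=\mathbb Ez'-\mathbb Ez$. By Jensen's inequality, the link contributes at most $-\Omega\|\Delta\|_1$.

Take any feasible belief for $\psi_Q$, and map each configuration to a maximizer $a$ in Eq. 7. This gives a distribution $\pi$ with $\pi_{\rho(j)}=\mu_{P_j}$ for all $j$. Resample each coordinate $a_j$ through a maximal coupling of $\pi_j$ and $\mu_{P_j}$. The resulting distribution is feasible for $G_Q(\mu)$. By Eq. 5 and a union bound, the tuple changes with probability at most $\|\mathbb E_\pi\delta\|_1$. Hence

$$\mathbb E_\pi\theta_Q\le G_Q(\mu)+\omega_Q\|\mathbb E_\pi\delta\|_1.$$

Jensen's inequality and the triangle inequality now give

$$\mathbb E\psi_Q\le\mathbb E_\pi\theta_Q-\omega_Q\|\mathbb E_\pi\delta-\Delta\|_1\le G_Q(\mu)+\omega_Q\|\Delta\|_1.$$

Summing over $Q$ and adding the link yields $F_J\le F_K(\mu)$.

For equality, give both auxiliaries the belief $\nu$ of Lemma 6. The diagonal coupling makes the link contribute $0$. Let $\pi$ attain $G_Q(\mu)$. The law $\sigma$ of $\delta(a)$ under $\pi$ has mean zero. Draw $(z,z')$ as in Lemma 6, and then draw $a$ from $\pi$ conditioned on $\delta(a)=z'-z$. Then $a\sim\pi$, the configuration $(x(a),z,z')$ has the required marginals, and its value is at least $\theta_Q(a)$. □

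**Lower Bounds.** In the rest of this section all models are MAP models. Our obstruction is a crease in $F_K$ that no factor of a small realization can produce.

Let $J$ realize $K$, and let $\tau$ attain Eq. 3 at $\mu$. For each factor $f$ of $J$, fix an optimal belief $\pi_f$, with support $\Sigma_f$. Let $\chi(a)$ be the concatenation of the indicator vectors of the labels in $a$.

A *direction* is a family $h=(h_v)$ of vectors $h_v\in\mathbb R^{X_v}$, each summing to zero. It is *flat* for $f$ if its restriction to the scope of $f$ can be written as

$$h|_f=\sum_{a\in\Sigma_f}\gamma_a\chi(a)\quad\text{with}\quad\sum_a\gamma_a=0.\tag{8}$$

**Lemma 8.** *Suppose $h$ is flat for every factor and is supported on singleton blocks with strictly positive beliefs. Then $F_K(\mu+\epsilon h)+F_K(\mu-\epsilon h)\ge2F_K(\mu)$ for all small $\epsilon$.*

*Proof.* For small $\epsilon$, the beliefs $\pi_f\pm\epsilon\gamma$ are feasible at $\tau\pm\epsilon h$. The objective is linear in the beliefs, so $F_J(\tau+\epsilon h)+F_J(\tau-\epsilon h)\ge2F_J(\tau)$. Now apply Eq. 3. □

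We *freeze* a supervariable by choosing $\mu_P$ to be a point mass. Every variable in $B_P$ then has that same belief, and its label is constant on each $\Sigma_f$.

Next we define a *gadget* with $r-1$ supervariables and one superfactor. Its table is $0$ on the allowed tuples listed below and $-1$ elsewhere, and its unary tables vanish. Let $g\le0$ be its objective. Each gadget comes with a hyperplane of beliefs, its *wall*, and a strictly positive rational point $\mu^0$ on that wall.

* For $r=2$, take a loop on one ternary supervariable and allow $(0,0),(1,2),(2,1)$. The wall is $\mu(1)=\mu(2)$, and $\mu^0$ is uniform.
* For $r\ge3$, take binary supervariables and the scope $(P_1,P_1,P_2,\dots,P_{r-1})$. Allow $(1,0,\dots,0)$ and the $r-1$ tuples $(0,y)$ in which $y$ has exactly one zero. The wall is $(r-1)\mu_1+\mu_2+\dots+\mu_{r-1}=r-2$, and $\mu^0_j=\frac{r-2}{2r-3}$ for all $j$.

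Let $T$ be the space of directions of the gadget, and let $T_0\subset T$ be the hyperplane parallel to the wall. Three properties hold.

**(G1)** $g<0$ off the wall, and $g=0$ on the wall near $\mu^0$.

**(G2)** For each supervariable, some direction in $T\setminus T_0$ moves only that supervariable.

**(G3)** $T_0$ is not spanned by differences $\chi(x)-\chi(x')$ of labelings of the supervariables.

For $r=2$ these are immediate, since $T_0$ is spanned by $(-2,1,1)$.

For $r\ge3$, the $r$ allowed tuples are affinely independent and satisfy $(r-2)a_1+a_2+\dots+a_r=r-2$. Giving weight $\frac{r-2}{2r-3}$ to the first and $\frac1{2r-3}$ to each of the others produces the marginals $\mu^0$. All these weights are positive, which proves (G1). The wall has no zero coefficient, which proves (G2). Finally, a vector in $\{-1,0,1\}^{r-1}$ parallel to the wall has first coordinate zero, because $r-1>r-2$. Some vectors of $T_0$ have nonzero first coordinate, which proves (G3).

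Let $K_s$ consist of $s$ disjoint gadgets, so that $p=(r-1)s$ and $q=s$.

**Lemma 9.** *Let $J$ realize $K_s$, and let $L=\sum_u(|X_u|-1)$, summed over its auxiliary variables. Let $\mathcal S$ be a set of gadgets whose blocks are all singletons. Call a variable active if it is auxiliary or belongs to a gadget in $\mathcal S$. Suppose that*

1. *every factor meets at most $k$ gadgets of $\mathcal S$, and*
2. *a factor containing all variables of a gadget in $\mathcal S$ contains at most one further active variable.*

*Then $|\mathcal S|\le kL$.*

*Proof.* Suppose $|\mathcal S|>kL$. Choose a rational basis $(h_b)$ of $T_0$. Give gadget $i\in\mathcal S$ the beliefs $\mu^0+\sum_bt_{ib}h_b$. Here the $t_{ib}$ are small reals which, together with $1$, are linearly independent over $\mathbb Q$. Freeze all other gadgets, and let $\tau$ attain Eq. 3.

Let $U$ be the $\mathbb Q$-span of $1$ and the entries of the auxiliary beliefs, so that $\dim U\le L+1$. A *relation* is a rational array $\alpha$ with $\sum\alpha_{ib}t_{ib}\in U$. The map $\alpha\mapsto\sum\alpha_{ib}t_{ib}$ is injective and its image omits $1$. The relations therefore form a space of dimension at most $L$.

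Call a relation *short* if it involves at most $k$ gadgets. The span of the short relations has a basis consisting of at most $L$ short relations, which together involve at most $kL$ gadgets. Hence some gadget $i\in\mathcal S$ is involved in no short relation.

Regard $T$ as the space of directions of gadget $i$, extended by zero. For a factor $f$ meeting this gadget, let $T_f\subseteq T$ be the subspace of directions that are flat for $f$. We show that $T_f=T$.

Fix $b$. By the choice of $i$, the number $t_{ib}$ lies outside the $\mathbb Q$-span of $U$ and all other parameters $t_{i'b'}$ of gadgets in $\mathcal S$ met by $f$. Choose a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb Q$ that vanishes on this span and has $\phi(t_{ib})=1$. Applying $\phi$ entrywise to $\tau|_f=\sum_a\pi_f(a)\chi(a)$ gives

$$h_b|_f=\sum_{a\in\Sigma_f}\phi(\pi_f(a))\,\chi(a).$$

The coefficients sum to $\phi(1)=0$. Thus $T_0\subseteq T_f$, and it remains to rule out $T_f=T_0$.

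If $f$ misses a variable of the gadget, then every direction moving only that variable is flat for $f$, and (G2) applies.

Otherwise, group $\Sigma_f$ by the label of the further active variable, using a single group if there is none. All remaining variables are frozen, so tuples within a group agree outside the gadget. Any $h\in T_f$ vanishes on the further variable, so its coefficients in Eq. 8 sum to zero within each group. Hence $h$ is a combination of differences $\chi(a)-\chi(a')$ taken within groups. Each such difference lies in $T_f$ and is a difference of labelings of the gadget. So these differences span $T_f$, and (G3) gives $T_f\ne T_0$.

Every $h\in T$ is therefore flat for every factor, trivially so for factors that miss the gadget. For $h\notin T_0$, Lemma 8 contradicts (G1). □

**Theorem 10 (Minimality).** *Let $J$ be a MAP model with $n$ variables and $e$ factors that realizes $K$.*

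**(a)** *Let $K$ be an Ising model with no parallel superfactors and with negative loop weights. Suppose its $p+q$ unary and pairwise weights are linearly independent over $\mathbb Q$, as holds for almost all weights. If $J$ is an Ising model with finite weights, then $n+e\ge p+q$.*

**(b)** *Let $K=K_s$, and suppose the auxiliary variables have at most $D\ge2$ labels. If $J$ has arity at most $r$, then*
$$n\ge p+\frac{p}{r(r-1)(D-1)}.$$

**(c)** *Let $K$ and $D$ be as in (b). If $J$ has arity at most $R$, $e\le\kappa q$ and $s>D(1+\kappa R^2)$, then $n\ge p+2$.*

**(d)** *For every $d\ge3$ and $p$, there is a pairwise $K$ with $d$ labels such that $n\ge2p$ whenever $J$ is pairwise, has no parallel factors, and has at most $d$ labels per variable.*

*Proof.* **(a)** For rational $\mu$, Eq. 3 is an LP over a rational polytope and has a rational optimizer. Hence $F_K(\mu)-F_K(0)$ lies in the $\mathbb Q$-span of the $n+e$ weights of $J$. Let $\mathbf 1_P$ denote a unit vector. By Eq. 4, the value of this difference at $\frac12\mathbf 1_P$ is half the unary weight of $P$. Its values at $\mathbf 1_P$ and at $\mathbf 1_P+\mathbf 1_{P'}$ then give the loop weights and the edge weights as rational combinations. So the span contains $p+q$ independent numbers.

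**(b)** Let $u$ be the number of auxiliaries and let $y=\sum_P(|B_P|-1)$, so that $n-p=u+y$. At least $s-y$ gadgets have only singleton blocks. Each of them has $r-1$ variables, so Lemma 9 applies with $k=r$. It gives $s\le y+r(D-1)u\le r(D-1)(n-p)$.

**(c)** Suppose $n\le p+1$. Then there is at most one auxiliary, so $L\le D-1$, and at most one gadget has a non-singleton block. Join two gadgets if some factor meets the blocks of both. This graph has average degree at most $\kappa R^2$. By Turán's bound it has an independent set of size at least $s/(1+\kappa R^2)>D$. Discard the exceptional gadget, if there is one. More than $D-1$ gadgets remain, and they satisfy the hypotheses of Lemma 9 with $k=1$. This is a contradiction.

**(d)** Give each supervariable a zero unary table and one loop. The loop has value $0$ on $(0,0)$ and on the cycle $(1,2),(2,3),\dots,(d-1,1)$, and value $-1$ elsewhere. It contributes $0$ if $\mu(1)=\dots=\mu(d-1)$, and a negative amount otherwise.

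Number the supervariables with singleton blocks $1,\dots,\ell$, and freeze the others. Put $t_i=d^{-3i}$ and $\mu_i=(1-(d-1)t_i,\,t_i,\dots,t_i)$, and let $\tau$ attain Eq. 3. The intervals $Y_i=[t_i/d,\ (d-1)t_i]$ are pairwise disjoint and lie below $1/d$. Among the non-auxiliary variables, only $i$ has a label with mass in $Y_i$.

For a factor $f$ joining $i$ to a variable $u$, view $\Sigma_f$ as a bipartite graph on the labels of positive mass. A connected component with sides $C\subseteq X_i$ and $C'\subseteq X_u$ satisfies $\mu_i(C)=\tau_u(C')$. Call the component *small* if $0\notin C$. In that case $\tau_u(C')=|C|t_i$, so the heaviest label of $C'$ has mass in $Y_i$, and $u$ must be auxiliary. There are no parallel factors, so distinct small components at $i$ give distinct pairs of an auxiliary variable and a label.

We claim that there are at least $d-1$ small components at $i$. If two labels of $i$ have a common neighbor in $\Sigma_f$, the difference of their indicator vectors is flat for $f$. By connectivity, a direction $h$ supported on $i$ is flat for $f$ whenever it sums to zero on every side $C$. It suffices to check the small components, since exactly one component is not small and $h$ has total sum zero.

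Suppose there are between $1$ and $d-2$ small components at $i$. The directions at $i$ have dimension $d-1$, so some nonzero $h$ meets all these conditions. It is not constant on $\{1,\dots,d-1\}$, since summing to zero on a small side would then force $h=0$. If there are no small components, choose any direction that is not constant on $\{1,\dots,d-1\}$. In both cases $h$ is flat for every factor, while $F_K(\mu\pm\epsilon h)<F_K(\mu)$. This contradicts Lemma 8 and proves the claim.

Each auxiliary has a label of mass at least $1/d$, so at most $d-1$ of its labels have mass in $\bigcup_iY_i$. There are therefore at least $\ell$ auxiliaries, and $n\ge\ell+2(p-\ell)+\ell=2p$. □

The gadgets use three labels when $r=2$ and two labels when $r\ge3$, so they cover every pair $(d,r)\ne(2,2)$. Thms. 4 and 10(b) thus give a dichotomy.

**Corollary 11.** *Fix $d,r\ge2$. Every lifted MAP model with at most $d$ labels and arity at most $r$ has a MAP realization with arity at most $r$, bounded label sets and $p+o(p)$ variables if and only if $d=r=2$.*

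## 4 ILLUSTRATION

Consider first an Ising quotient with a negative loop at every supervariable and one edge between every two supervariables. The construction of [10] duplicates every supervariable and every non-loop edge. For $p=100$ the sizes are:

| Model | Variables | Pairwise factors |
|---|---|---|
| Quotient (not ordinary) | 100 | 5,050 |
| Construction of [10] | 200 | 10,000 |
| Alg. 1 | 103 | 5,053 |

By Thm. 10(a), for almost all weights no Ising realization improves the total in the last row by more than six.

Consider next marginal inference with a binary loop that has table $\theta$ and counting number $c$. Here $m=1$, and Thm. 5 replaces the loop by the following factor on $(x,z,z')$:

| $xzz'$ | $000,\ 011$ | $001$ | $110$ | $100,\ 111$ | $010,\ 101$ |
|---|---|---|---|---|---|
| Value | $\theta(0,0)-c\log2$ | $\theta(0,1)$ | $\theta(1,0)$ | $\theta(1,1)-c\log2$ | $-\infty$ |

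All loops share $z$ and $z'$, which are joined by one equality factor. The lifted free energy is thus reproduced exactly with $p+2$ binary variables and $q+1$ factors.

The second example also shows what the solver must do. It has to optimize over the local polytope of the new model. Adding joint consistency on $(z,z')$ would change the problem.

## 5 CONCLUSIONS

Lifted inference over the local polytope can be carried out on an ordinary model that has only a constant number of additional variables and factors. This holds for every fixed arity and label set, and for both MAP-LPs and free energies with convex counting numbers. For Ising MAP-LPs, the new model is again Ising and is optimal up to an additive constant. For all other label counts and arities, additive overhead with bounded label sets requires raising the arity in the worst case, and raising it by one is enough.

Outside the Ising case the smaller graph has a cost. Thm. 5 uses sparse factors of higher arity, and the label sets of Thm. 7 are too large for practical use. We have not studied running times experimentally. It remains open how few labels the two shared variables need, and whether the lower bounds extend from block averages to arbitrary linear read-outs.
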